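# Counting Graphlets by Crawling a Social Network with Private Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random walk estimators of graphlet counts assume that every user's friend list can be read. We study networks in which each user hides the list independently with a known probability $q$. Whole regions then become unreachable, and walking longer does not remove the bias. We show that the square root of the spectral gap $\gamma$ governs the cost of removing it. Our upper bounds allow unbounded degrees, provided that every node holds a sufficiently small share of the edges.

From one seed drawn in proportion to degree, polynomially many queries in $1/\gamma$, $\log n$, $1/\epsilon$ and the rarity of the graphlet give relative error $\epsilon$ when $q\le c\sqrt\gamma/\log^4 n$. When $q\ge C\sqrt\gamma$, there are networks on which no number of queries suffices. Given a supply of seeds whose law is within a constant factor of being dominated by the degree-weighted distribution, every $q<1$ can be handled. For fixed $q$, bounded rarity, and small $\gamma$ and $\epsilon$, the query complexity is then $(1/\epsilon)^{\Theta(1/\sqrt\gamma)}$ for every graphlet. The main tool is a bound, valid for complex correlations, on products of operators that depend on correlated random sets.

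**Additional Key Words and Phrases:** Graphlet count, private nodes, random walk, site percolation, query complexity

## 1 INTRODUCTION

Graphlet counts describe the local structure of an online social network, and outside analysts usually have to estimate them by crawling. Chen and Lui [6] showed how to do this efficiently. They observed that a $k$-node subgraph is *visible* once $k-1$ of its neighbor lists are known, and they reweighted the subgraphs visible from a random walk. Up to logarithmic factors, their estimator needs $rT/\epsilon^2$ queries. Here $T$ is the mixing time, and the *rarity* $r$ is the largest value of a sample divided by its mean.

In their setting a list is missing only because the crawler has not requested it. On real platforms many users refuse to show their lists. This hides some subgraphs locally, which reweighting can repair. It also hides every region whose entrances are private. The chance of losing a region depends on edges that the crawler cannot see, so the required weights are unknown. We ask whether the counts of the *whole* network can still be recovered, and at what cost.

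The obvious repair discards each walk that meets a private user and reweights the others. A walk needs about $1/\gamma$ steps to mix, so this costs a factor exponential in $q/\gamma$. We show that the critical scale for $q$ is $\sqrt\gamma$ rather than $\gamma$.

**Summary of contributions.** Write $\lambda=-\ln(1-q)$. Each upper bound below requires the degrees to be sufficiently spread out, as quantified in its theorem.

- *Threshold for one seed:* From one degree-weighted seed, $\tilde O(r^2/(\gamma\epsilon)^2)$ queries suffice if $\lambda\le c\sqrt\gamma/\log^4n$ (Theorem 6.6). This bound on $\lambda$ does not depend on $\epsilon$ or $r$. If $\lambda\ge C\sqrt\gamma$, estimation can be impossible (Theorem 5.3).
- *Little overhead below the threshold:* Suppose that seeds come from an unknown distribution that is at most $\kappa$ times the degree-weighted one, and let $L=\ln(4\kappa r/\epsilon)$. Then $O(\kappa rL/(\gamma\epsilon^2))$ queries suffice if $\lambda\le c\sqrt\gamma/L^3$. Polynomially many suffice if $\lambda\le c\sqrt\gamma/L$ (Theorem 6.4).
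- *Tight exponent at a constant privacy rate:* With such seeds, every $q<1$ can be handled (Theorem 5.1). Fix $q$ and sufficiently large $\kappa$ and $r$. For small $\gamma$ and $\epsilon$, the worst-case query complexity is $(1/\epsilon)^{\Theta(1/\sqrt\gamma)}$ (Theorems 5.1 and 5.2).

For $\sqrt\gamma\ll\lambda\ll1$, our upper and lower exponents do not match. The results are theoretical, and the constants are not optimized.

**Paper organization.** Sections 2 and 3 cover earlier work and the model. Section 4 gives a basic estimator, and Section 5 states its guarantee and the lower bounds. Section 6 develops the improved estimators. Section 7 concludes, and the proofs are in the Appendix.

## 2 RELATED WORK

### 2.1 Sampling with Restricted Access

The query bounds for crawling in [4, 6, 7] and for full neighborhood access in [19] assume that every node answers. The closest work to ours is by Nakajima and Shudo [16]. They model private users as independent, walk on the largest public component, and adjust the weights to reduce the bias of several network statistics. As far as we know, no earlier guarantee removes the error caused by unreachable public nodes.

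The neighborhood sampling model of Klusowski and Wu [12] also reveals the lists of a random set of nodes. It hands all these lists to the estimator, so reachability plays no role.

### 2.2 Random Deletions and Extrapolation

Percolation and random faults on expanders are studied in [1, 2]. That work concerns the surviving component, whereas we estimate statistics of the original graph.

Several of our ingredients are established. Adding noise and extrapolating to zero noise is the principle of SIMEX [9] and of quantum error mitigation [18], and it is related to population recovery [15]. Chebyshev polynomials give distance bounds of order $1/\sqrt\gamma$ [8]. We also use the biased Fourier expansion [17], embeddings to construct flows [14], and entropy to compare walks [3]. The new steps are Lemma 6.1, which shows that a walk with refreshed deletions of rate $\Theta(\sqrt\gamma)$ mixes rapidly, and Lemma 6.2, which lets a single private set stand in for many independent ones.

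## 3 PRELIMINARIES

### 3.1 Notations and Definitions

Let $G=(V,E)$ be a connected simple graph with $n$ nodes and degrees $d_v$. Put $w=1/(2|E|)$ and $\pi(v)=wd_v$. Inner products and norms are those of $L^2(\pi)$. We measure how spread out the degrees are by
$$\pi_{\max}=\max_v\pi(v),\qquad \xi=\Big(\sum_v\pi(v)^2\Big)^{1/2}\le\sqrt{\pi_{\max}} .$$

Let $P$ be the simple random walk, and let $\gamma\in(0,1]$ be a lower bound on its spectral gap:
$$w\sum_{xy\in E}(h(x)-h(y))^2\ \ge\ \gamma\operatorname{Var}_\pi h\qquad\text{for all }h. \tag{1}$$
If $T$ is the mixing time used in [6], one may take $\gamma=1/(T+1)$ [13].

Fix a graphlet $H$, that is, a connected graph on $k\ge3$ nodes. Let $N_H$ be the number of its induced copies in $G$. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive constants. These and all implied constants depend only on $H$.

**Probes.** A *probe* starts at a node $v_1$ and chooses $v_2,\dots,v_{k-1}$, each a uniform neighbor of a prescribed earlier $v_i$. From the lists of these nodes it computes $Y\in[0,M]$. We require that, when $v_1\sim\pi$,
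$$\mathbb EY=g:=N_H/(2|E|).$$
In that case every $v_i$ has law $\pi$. Let $r\ge M/g$. Whenever the basic estimator of [6] applies, it is a probe after division by $2|E|$, and $M/g$ is the ratio $M_i^k/C_i^k$ of that paper.

Every graphlet has a probe, obtained by branching as in [10]. Number the nodes of $H$ so that each $i\ge2$ has a neighbor $p(i)<i$, and choose $v_i$ among the neighbors of $v_{p(i)}$. Let $F$ count the nodes $v_k$ for which $i\mapsto v_i$ is an induced embedding of $H$. Then take
$$Y=\frac{F}{|\operatorname{Aut}H|}\prod_{i=3}^{k-1}d_{v_{p(i)}} .$$
As in [6], the list of $v_k$ is not needed.

Our estimators scale with $Y$, so we normalize $M=1$. Thus $1/r\le g\le1$. Write $f(v)=\mathbb E[Y\mid v_1=v]$.

### 3.2 Access Model

A *random set of rate $u$* contains each node independently with probability $1-e^{-u}$. The private users form a random set $R^*$ of rate $\lambda=-\ln(1-q)>0$, drawn once before the crawl.

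A crawler may query a seed or any node it has seen in a list. A public node returns its entire list, including its private neighbors. A private node reports only that it is private. We consider two ways of supplying seeds, both independent of $R^*$.

- *Single seed:* The crawler receives one node $s\sim\pi$.
- *Warm source:* At the cost of one query each, the crawler draws independent nodes from an unknown law $\sigma\le\kappa\pi$. This law may omit most of the network.

**Problem definition.** Given $n,q,\gamma,r$, an accuracy $\epsilon\in(0,1)$ and, where relevant, $\kappa$, return a value in $(1\pm\epsilon)g$ with probability at least $2/3$. The probability is over $R^*$, the seeds and the crawler.

Multiplying by $2|E|$ gives the count. If only $n$ is known, as in [6], the same algorithms applied to $Y=1/d_{v_1}$ estimate $n/(2|E|)$, with rarity at most the average degree.

## 4 ALGORITHMIC FRAMEWORK

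### 4.1 Basic Idea

We design a short *trial* whose expectation over both the walk and the private set is close to $g$. All trials share one private set. In a large network, however, they seldom query the same node, so they are almost independent. We say that a trial *touches* a node when it queries that node.

**LEMMA 4.1.** *Suppose a trial touches each node $x$ with probability at most $t\kappa\pi(x)$, and its output $Z$ satisfies*
$$|Z|\le W,\qquad \mathbb EZ^2\le W^2\kappa g,\qquad|\mathbb EZ-g|\le\epsilon g/4 .$$
*If $\xi\le\epsilon/(5Wt\kappa r)$, then the average of $\lceil12W^2\kappa r/\epsilon^2\rceil$ trials with the same private set lies in $(1\pm\epsilon)g$ with probability at least $0.7$.*

### 4.2 Derivation of the Basic Estimator

A long walk is unlikely to avoid all private nodes, so we replace it by a signed combination of shorter walks. Set
$$L=\ln\frac{4\kappa r}{\epsilon},\qquad b=\max\Big\{1,\Big\lfloor\frac1{\max(\lambda,\gamma)}\Big\rfloor\Big\},\qquad \theta=\frac{b\gamma}4,\qquad m=\Big\lceil \frac L{\sqrt\theta}\Big\rceil .$$
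With $\mathsf T_m$ the Chebyshev polynomial, define coefficients $c_j$ by
$$Q(x)=\sum_{j=0}^mc_jx^j=\mathsf T_m\Big(\frac{2x}{1-\theta}-1\Big)\Big/\,\mathsf T_m\Big(\frac{1+\theta}{1-\theta}\Big).$$

**ALGORITHM 1: One basic trial**

1. Choose $j$ with probability $|c_j|/W_0$, where $W_0=\sum_j|c_j|$.
2. Draw a seed, take $bj$ steps of $(I+P)/2$, and run the probe.
3. Return $0$ as soon as a touched node is private.
4. Otherwise return $W_0\operatorname{sgn}(c_j)\,e^{\lambda|A|}\,Y$, where $A$ is the set of touched nodes.

## 5 ANALYTICAL BOUNDS

**THEOREM 5.1.** *Assume a warm source and any $q\in(0,1)$. Let*
$$W=\exp\Big(CL\Big(1+\frac{\lambda+\sqrt\lambda}{\sqrt\gamma}\Big)\Big).$$
*If*
$$\xi\le\frac{c\,\epsilon\gamma}{W\kappa rL}, \tag{2}$$
*then averaging Algorithm 1 solves the estimation problem with*
$$O\Big(\frac{W^2\kappa rL}{\gamma\epsilon^2}\Big)\ \text{ queries.} \tag{3}$$

Condition (2) excludes networks in which a few users decide the answer. For example, a region behind a single hub disappears with probability $q$, however large the region is.

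The next two theorems apply to every graphlet and to arbitrary adaptive crawlers, even ones that know $|E|$. Their networks have bounded degree and are arbitrarily large, so $\xi$ and $\pi_{\max}$ are arbitrarily small.

**THEOREM 5.2.** *Let $\gamma,\epsilon\le c$ and $\lambda\ge C\sqrt\gamma$. There are arbitrarily large networks with maximum degree $O(1)$, gap at least $\gamma$, rarity $r=O(1)$ and a warm source with $\kappa=O(1)$, on which the estimation problem requires at least $\frac13(1/\epsilon)^{c\lambda/\sqrt\gamma}$ queries.*

**THEOREM 5.3.** *Let $\gamma,\epsilon\le c$ and $\lambda\ge C\sqrt\gamma$. With a single seed, no crawler solves the estimation problem on all large networks with maximum degree $O(1)$, gap at least $\gamma$ and $r=O(1)$, whatever its number of queries.*

For fixed $q$, Theorems 5.1 and 5.2 give the complexity $(1/\epsilon)^{\Theta(1/\sqrt\gamma)}$ announced in the introduction.

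*Remark.* In a robust network, one seed yields a warm source. Fix $q_1\in(q,1)$. We can represent $R^*=R_1\cap R_2$, where $R_1,R_2$ are independent and contain nodes with probabilities $q_1$ and $q/q_1$. The crawler samples both memberships of a node after seeing whether it is private. Suppose the seed's component in $G-R_1$ has $\pi$-measure at least $1/\kappa$. Then $\pi$ conditioned on that component is a warm source independent of $R_2$, and the walk $P_{R_1}$ defined below converges to it. Theorems 5.1 and 6.4 apply with $q/q_1$ in place of $q$, at the extra cost of one burn-in per seed.

## 6 IMPROVED ESTIMATORS

For fixed accuracy, the overhead $W$ of Algorithm 1 is bounded only when $\lambda=O(\gamma)$. To reach $\sqrt\gamma$, the walk must go around private nodes.

### 6.1 Improvement for a Warm Source

For $R\subseteq V$, define a step $P_R$ as follows. At a node of $R$, stay. Elsewhere, stay with probability $1/2$; otherwise propose a uniform neighbor and move to it unless it is in $R$. The kernel $P_R$ is positive semidefinite and reversible with respect to $\pi$. A *block* is
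$$B_R=P_R^{t_0},\qquad t_0=\lceil16/\gamma\rceil .$$
If $R$ were drawn afresh for every block, the walk would mix on the whole network.

**LEMMA 6.1.** *If $R$ has rate $u\le\sqrt\gamma/14$, then $\bar B=\mathbb EB_R$ has norm at most $1-2^{-13}$ on functions of mean zero.*

The crawler cannot redraw $R^*$, but it can pretend that more users are private. For $\lambda\le z\le u$, it can form *replicas*
$$R_i=R_0\cup R_i',\qquad i=1,\dots,D,$$
where $R_0\supseteq R^*$ has rate $z$ and the $R_i'$ are independent sets of rate $u-z$. Each replica has rate $u$. We want independent replicas, which correspond to the inaccessible value $z=0$.

To extrapolate, we extend this law to complex $z$. Let $\mathbb E_{u,z}$ denote integration against a complex measure on tuples $(R_1,\dots,R_D)$ that is a product over the nodes. Each factor has total mass one. For each nonempty $J\subseteq[D]$, it gives mass
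$$\exp\big(-z-|J|(u-z)\big) \tag{4}$$
to the event that the node lies in no $R_i$ with $i\in J$. These values determine the factor by inclusion–exclusion. For real $0\le z\le u$ they give the law above.

**LEMMA 6.2 (REPLICA INEQUALITY).** *Let $D$ be a power of two and $u\ge0$. For each $i\in[D]$ and $R\subseteq V$, let $A_i(R)$ be an operator of norm at most one on a fixed finite-dimensional complex Hilbert space. Then, for every complex $z$ with $(D-1)|z|\le u$,*
$$\big\|\,\mathbb E_{u,z}\big[A_1(R_1)A_2(R_2)\cdots A_D(R_D)\big]\big\|\le1 .$$

The radius does not depend on how many nodes the operators inspect. This is what allows a trial to meet many private nodes.

**LEMMA 6.3.** *Let $0<\lambda\le\rho/36$ and $m\ge1$. There are points $z_0,\dots,z_m\in[\lambda,\rho/4]$ and real $c_j$ with $\sum_j|c_j|\le\exp(6m\sqrt{\lambda/\rho})$ such that every entire function $\Psi$ satisfies*
$$\Big|\sum_jc_j\Psi(z_j)-\Psi(0)\Big|\le2^{-m}\max_{|z|\le\rho}|\Psi(z)| .$$

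**ALGORITHM 2: One improved trial, with parameters $u,D,m$**

1. Take $z_j,c_j$ from Lemma 6.3 with $\rho=u/D$. Choose $j$ with probability $|c_j|/W_0$, where $W_0=\sum_j|c_j|$.
2. Generate replicas $R_1,\dots,R_D$ with shared rate $z_j$. Sample a node's memberships when this trial first touches it.
3. From a seed, run the blocks $B_{R_1},\dots,B_{R_{D-1}}$.
4. Run the probe. Set $Y'=0$ if it meets $R_D$. Otherwise set $Y'=e^{u|A|}Y$, where $A$ is its node set.
5. Return $W_0\operatorname{sgn}(c_j)\,Y'$.

**THEOREM 6.4.** *Assume a warm source and $\lambda\le c\sqrt\gamma/L$. Let*
$$W=\exp\Big(C\sqrt{\lambda L^3/\sqrt\gamma}\,\Big).$$
*If (2) holds for this $W$, then averaging Algorithm 2 solves the estimation problem within the bound (3) for this $W$. In particular, $O(\kappa rL/(\gamma\epsilon^2))$ queries suffice when $\lambda\le c\sqrt\gamma/L^3$ and $\xi\le c\epsilon\gamma/(\kappa rL)$.*

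### 6.2 Improvement for a Single Seed

With one seed, all trials depend on the same nearby users. We identify those users with a pilot crawl, and discard trials that return to them. The next lemma ensures that enough trials get away.

**LEMMA 6.5.** *If $R$ has rate $u\le c\sqrt\gamma/\log n$ and $t_1\ge C\gamma^{-1}\log^3n$, then*
$$\mathbb E_R\sum_s\pi(s)\,\big\|P_R^{t_1}(s,\cdot)-\pi\big\|_{\rm TV}\le\frac1{100}.$$

**ALGORITHM 3: Estimation from a single seed $s$**

Every trial follows Algorithm 2 from $s$, with its first block lengthened to $t_1$ steps.

1. Run a number of pilot trials chosen uniformly from $\{0,\dots,N-1\}$. Let $U$ be the set of nodes they touch.
2. Run $N$ further trials. For each, let $\chi$ indicate that it touches no node of $U$ from the start of its second block onward, including the starting position.
3. Return $\sum\operatorname{sgn}(c_j)\chi Y'\big/\sum\operatorname{sgn}(c_j)\chi$, summing over these $N$ trials. Return $0$ if the denominator vanishes.

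**THEOREM 6.6.** *Assume a single seed $s\sim\pi$, and suppose*
$$\lambda\le\frac{c\sqrt\gamma}{\log^4n},\qquad \pi_{\max}\le c\Big(\frac{\epsilon\gamma}{r\log^3n}\Big)^3 .$$
*Then Algorithm 3 solves the estimation problem with $O\big(r^2\log^6n/(\gamma\epsilon)^2\big)$ queries.*

## 7 CONCLUSION

Under independent privacy and sufficiently spread-out degrees, the graphlet counts of a network can be recovered even though parts of it are unreachable. For a single degree-weighted seed, the tolerable privacy rate is $\sqrt\gamma$ up to logarithmic factors. With a warm source, bounded rarity and a fixed privacy rate, the worst-case cost is $(1/\epsilon)^{\Theta(1/\sqrt\gamma)}$.

Two questions remain open. For $\sqrt\gamma\ll\lambda\ll1$, we place the exponent only between $\lambda/\sqrt\gamma$ and $\sqrt{\lambda/\gamma}$. We also do not know which logarithmic factors in Theorems 6.4 and 6.6 are necessary.

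## APPENDIX A: PROOFS OF THEOREMS AND LEMMAS

### A.1 Proof of Lemma 4.1

Take independent private sets $R,R'$. Run one trial on $R$, and let $A$ be its touched set. Given this trial, $(R\cap A)\cup(R'\setminus A)$ has the same law as $R$. A second trial on this hybrid set agrees with a second trial on $R'$ until it first touches $A$.

Hence the probability $\eta$ that two trials share a node is the same for a common private set and for independent ones. Moreover, for a common private set,
$$|\operatorname{Cov}(Z_1,Z_2)|\le2W^2\eta . \tag{5}$$

Here $\eta\le t^2\kappa^2\xi^2$. Since $g\ge1/r$, the average has variance at most $(1/12+2/25)\epsilon^2g^2$. By Chebyshev's inequality, it deviates from its mean by more than $3\epsilon g/4$ with probability below $0.3$. ∎

### A.2 Proof of Theorem 5.1

Let $B=((I+P)/2)^b$. Since $b\gamma\le1$, the spectrum of $B$ on functions of mean zero lies in $[0,1-\theta]$. We have $Q(1)=1$, and $|Q|\le2e^{-2m\sqrt\theta}$ on that interval.

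A given trajectory with node set $A$ is public with probability $e^{-\lambda|A|}$. Therefore $\mathbb EZ=\langle\sigma/\pi,Q(B)f\rangle$. As $\|\sigma/\pi\|\le\sqrt\kappa$ and $\|f\|\le1$,
$$|\mathbb EZ-g|\le2\sqrt\kappa\,e^{-2L}\le\epsilon g/4 .$$

The roots of $Q$ are positive, so its coefficients alternate in sign. Thus $W_0=|Q(-1)|\le\mathsf T_m(11/3)\le8^m$, and
$$|Z|\le8^me^{\lambda(bm+k)}Y,$$
where $Y$ is the value of the unobstructed probe.

If $\lambda\le1$, then $\lambda b\le1$ and $m=O(L(1+\sqrt{\lambda/\gamma}))$. If $\lambda>1$, then $b=1$ and $m=O(L/\sqrt\gamma)$. In both cases $|Z|\le WY$.

A trial has $t=O(L/\gamma)$ touches, each with law at most $\kappa\pi$. In particular $\mathbb EY^2\le\mathbb EY\le\kappa g$. Lemma 4.1 completes the proof. ∎

### A.3 Proofs of Theorems 5.2 and 5.3

**Two attachments.** Choose a large integer $x=x(H)$ and put $y=x^2|E(H)|$.

- To form $J_1$, replace each node of $H$ by $x$ nonadjacent copies and each edge by a complete bipartite graph. Then hang a path of $y$ new nodes from the result.
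- To form $J_0$, take a path on $kx+y$ nodes and add $y-kx+1$ chords of the form $\{i,i+2\}$.

Both graphs have $kx+y$ nodes and $2y$ edges. Give them the same labels, with the same label at a free end of the path.

Let $F$ be a connected *skeleton* of maximum degree at most four, and let $X$ contain at most half its nodes. Form $G_1$ by joining each skeleton node to the free end of its own copy of $J_1$. Form $G_0$ likewise, but use $J_0$ at the nodes of $X$. Only the lists inside the attachments at $X$ differ.

Each $J_1$ contains at least $x^k$ induced copies of $H$. Only $O_k(x^2)$ copies meet a given $J_0$, since these copies involve only nodes of degree at most five. As $k\ge3$, a large $x$ gives
$$N_H(G_1)-N_H(G_0)\ge|X|,\qquad N_H(G_0),\,N_H(G_1)=\Theta(|V(F)|). \tag{6}$$
The degrees are bounded, so $r=O(1)$ for the probe of Section 3.1. The attachments change the spectral gap by at most a constant factor.

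If the counts differ by a factor of at least $1+3\epsilon$, a successful crawler distinguishes $G_0$ from $G_1$. The laws of its two transcripts must then be at total variation distance at least $1/3$.

Below, $\ell$ is the integer part of a small constant times $1/\sqrt\gamma$. We use arbitrarily large 3-regular expanders [11].

**Proof of Theorem 5.2.** Take many complete binary trees of depth $h$, and replace every edge by a path of length $\ell$. Hang a path of $\ell$ nodes from each root. These hanging paths form $X$. Identify the leaves with distinct nodes of a 3-regular expander, the *core*, whose size is $\Theta(\ell)$ times the number of leaves. The source is $\pi$ conditioned on the core, so $\kappa=O(1)$.

We check the gap. Let $a$ be a function on $F$ with mean zero on the core, and let $\mathcal D$ be the sum of its squared edge differences. Before subdivision, let $a_i$ be the Euclidean norm of $a$ on level $i$ of the trees. Let $\delta_i$ be the norm of the differences between levels $i$ and $i+1$. Every parent has two children, so
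$$a_i\le(a_{i+1}+\delta_i)/\sqrt2,\qquad\text{and hence}\qquad \sum_ia_i^2=O\Big(a_h^2+\sum_i\delta_i^2\Big).$$
Expansion of the core gives $a_h^2=O(\mathcal D)$. Cauchy–Schwarz along the paths gives $\sum_i\delta_i^2\le\ell\mathcal D$, and then $\sum_{v\in V(F)}a(v)^2=O(\ell^2\mathcal D)$. The gap is therefore $\Omega(\ell^{-2})$, which is at least $\gamma$.

Since $|X|/|V(F)|=\Theta(2^{-h})$, equation (6) allows $h=\log_2(1/\epsilon)-O(1)$.

To reach $X$, the crawler needs a public path from a leaf to a root. A given tree has one with probability at most $2^he^{-\lambda h\ell}$. When the crawler first queries a non-leaf node of a tree, the privacy of that tree's non-leaf nodes is independent of the past. Each query enters at most one new tree. The crawler therefore needs at least $\frac13\,2^{-h}e^{\lambda h\ell}$ queries. As $\lambda\ell\ge2$, this is at least $\frac13e^{\lambda h\ell/2}$. ∎

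**Proof of Theorem 5.3.** Let $F$ be a 3-regular expander with every edge replaced by a path of length $\ell$. Cauchy–Schwarz along the paths again gives gap $\Omega(\ell^{-2})$. Let $X$ be the interior nodes of one tenth of the paths. By (6), the two counts differ by a constant factor.

The seed lies in $X$ or its attachments with probability at most $1/10$. Elsewhere its law is the same in both graphs. Reaching a given end of its path from distance $i$ requires $i$ public nodes. Averaging over $i$, the crawler reaches a branch node with probability $O(1/\ell+1/(\lambda\ell))\le1/10$.

Outside these two events the transcripts agree. Their distance is thus at most $1/5<1/3$. ∎

### A.4 Proof of Lemma 6.1

Fix $S$ with $0<s:=\pi(S)\le1/2$. Put $\ell=\lceil5/\sqrt\gamma\rceil$ and $\beta=\gamma/16$.

**A short flow out of $S$.** Assign nonnegative weights to the simple paths from $S$ to $V\setminus S$ with at most $\ell$ edges. Require that the paths with endpoint $v$ have total weight $a_v\le\pi(v)$. Call $v$ *saturated* if equality holds.

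Let $\phi$ be the total weight and $x_e$ the weight passing through edge $e$. Choose weights that maximize $\phi-\beta\sum_ex_e^2/w$. The maximum is nonnegative, so
$$\sum_ex_e^2/w\le\phi/\beta . \tag{7}$$

We claim that $\phi\ge s/4$. Give edge $e$ the length $\omega_e=2\beta x_e/w+1/\ell$. Every path between unsaturated nodes on opposite sides has length at least one. For paths with at most $\ell$ edges, this follows from first-order optimality. For longer paths, it follows from the term $1/\ell$.

Suppose $\phi<s/4$. The saturated nodes on each side have measure at most $\phi$. Let $S'$ be the unsaturated part of $S$, and put
$$h=\max\{0,\,1-\operatorname{dist}_\omega(\cdot,S')\}.$$
Then $\|h\|^2\ge3s/4$, and the support of $h$ has measure at most $5s/4\le5/8$. Hence $\operatorname{Var}_\pi h\ge\frac38\cdot\frac{3s}4=\frac{9s}{32}$. On the other hand, summing over the edges that meet the support and using (7),
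$$w\sum_{xy\in E}(h(x)-h(y))^2\le8\beta\phi+\frac{5s}{2\ell^2}\le\frac{\gamma s}8+\frac{\gamma s}{10}<\frac{9\gamma s}{32}.$$
This contradicts (1) and proves the claim.

**The surviving flow.** Let $\phi_R$ be the weight of the paths that avoid $R$. Since $u(\ell+1)\le1/2$, we have $\mathbb E\phi_R\ge\phi/2$. Write
$$\mathcal E_R(h)=\langle h,(I-P_R)h\rangle=\frac w2\sum_{xy\in E,\ x,y\notin R}(h(x)-h(y))^2 .$$

The function $\mathbf 1_S$ drops by one between the ends of each path. For any $h$, the triangle inequality gives
$$\phi_R\le\sum_va_v\,|\mathbf 1_S-h|(v)+\sum_{xy\in E,\ x,y\notin R}x_{xy}\,|h(x)-h(y)| .$$
Apply Cauchy–Schwarz, using $\sum_va_v^2/\pi(v)\le2\phi$, inequality (7) and $t_0\ge1/\beta$. This yields
$$\phi_R^2\le4\phi\big(\|\mathbf 1_S-h\|^2+t_0\mathcal E_R(h)\big).$$

Take $h=(I+t_0(I-P_R))^{-1}\mathbf 1_S$. An eigencomponent of $I-P_R$ with eigenvalue $\vartheta\in[0,1]$ contributes to the bracket with coefficient
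$$\frac{t_0\vartheta}{1+t_0\vartheta}\le1-(1-\vartheta)^{t_0}.$$
So the bracket is at most $\langle\mathbf 1_S,(I-B_R)\mathbf 1_S\rangle$. Averaging over $R$,
$$\langle\mathbf 1_S,(I-\bar B)\mathbf 1_S\rangle\ge\frac{(\mathbb E\phi_R)^2}{4\phi}\ge\frac s{64}.$$

Thus $\bar B$ has conductance at least $1/64$. By Cheeger's inequality [13], the gap of a reversible chain is at least half its squared conductance. Since $\bar B$ is positive semidefinite, the lemma follows. ∎

### A.5 Proof of Lemma 6.2

If $D=1$ or $z=0$, the measure is a probability measure and the claim is immediate.

**Two replicas.** Let $0<|z|\le u$. For $X\subseteq V$ put
$$\varphi_X(R)=\prod_{v\in X}\frac{\mathbf 1[v\notin R]-e^{-u}}{\sqrt{e^{-u}(1-e^{-u})}} .$$
These real functions form an orthonormal basis for a random set of rate $u$. By (4),
$$\mathbb E_{u,z}[\varphi_X(R_1)\varphi_{X'}(R_2)]=\mathbf 1[X=X']\,\zeta^{|X|},\qquad\zeta=\frac{e^z-1}{e^u-1}.$$
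We have $|\zeta|\le1$, because $|e^z-1|\le e^{|z|}-1$.

Expand $A_i(R)=\sum_X\hat A_i(X)\varphi_X(R)$. The integral equals $\sum_X\zeta^{|X|}\hat A_1(X)\hat A_2(X)$. Its matrix element between unit vectors $x,y$ has modulus at most
$$\Big(\sum_X\|\hat A_1(X)^*x\|^2\Big)^{1/2}\Big(\sum_X\|\hat A_2(X)y\|^2\Big)^{1/2}.$$
By Parseval's identity, the two sums are $\mathbb E\|A_1(R)^*x\|^2$ and $\mathbb E\|A_2(R)y\|^2$, where $R$ has rate $u$. Both are at most one.

**From $D$ to $2D$.** Let $(2D-1)|z|\le u$ and put $a=|z|$. Consider the product of three complex measures:

- a pair $(S_1,S_2)$ with parameters $(a,z)$;
- a tuple $(R'_1,\dots,R'_D)$ with parameters $(u-a,\,z-a)$;
- a tuple $(R'_{D+1},\dots,R'_{2D})$ with parameters $(u-a,\,z-a)$.

Put $R_i=S_1\cup R_i'$ for $i\le D$, and $R_i=S_2\cup R_i'$ for $i>D$. We verify (4) by adding exponents. If $J$ meets only one half, their sum is
$$a+(z-a)+|J|(u-z).$$
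If $J$ meets both halves, it is
$$(2a-z)+2(z-a)+|J|(u-z).$$
Both equal $z+|J|(u-z)$. So the resulting $2D$-tuple has parameters $(u,z)$.

Now $(D-1)|z-a|\le(2D-2)a\le u-a$. By induction, for every fixed $S$, the operator
$$F_1(S)=\mathbb E_{u-a,\,z-a}\big[A_1(S\cup R_1')\cdots A_D(S\cup R_D')\big]$$
has norm at most one. The same holds for the corresponding operator $F_2(S)$ of the second half. The required integral is $\mathbb E_{a,z}[F_1(S_1)F_2(S_2)]$, and the case of two replicas bounds it by one. ∎

### A.6 Proof of Lemma 6.3

Let the $z_j$ be the $m+1$ extremal points of $\mathsf T_m$, mapped affinely to $[\lambda,\rho/4]$. Let the $c_j$ be the Lagrange weights for evaluation at $0$. These weights alternate in sign, and so do the values $\pm1$ of the mapped Chebyshev polynomial. With $y=2\sqrt{\lambda/\rho}\le1/3$, it follows that
$$\sum_j|c_j|=\mathsf T_m\Big(\frac{1+y^2}{1-y^2}\Big)\le\Big(\frac{1+y}{1-y}\Big)^m\le\min\{2^m,e^{3my}\}.$$

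Normalize $\max_{|z|\le\rho}|\Psi|=1$. By Cauchy's estimates, the Taylor polynomial of degree $m$ approximates $\Psi$ within $4^{-m}/3$ on $[0,\rho/4]$. The weights are exact for that polynomial. The error is therefore at most $(1+2^m)4^{-m}/3\le2^{-m}$. ∎

### A.7 Proof of Theorem 6.4

Take $u=\sqrt\gamma/14$. Let $f_R(v)$ be the mean of $Y'$ for a probe started at $v$ with deleted set $R$. Then $0\le f_R\le e^k$, and $\mathbb Ef_R=f$ when $R$ has rate $u$. Define the entire function
$$\Psi(z)=\mathbb E_{u,z}\big\langle\sigma/\pi,\;B_{R_1}\cdots B_{R_{D-1}}f_{R_D}\big\rangle .$$
A trial has mean $\sum_jc_j\Psi(z_j)$.

Apply Lemma 6.2 to the blocks, with the last operator $h\mapsto e^{-k}\langle1,h\rangle f_R$. This gives
$$|\Psi(z)|\le e^k\sqrt\kappa\qquad\text{for }|z|\le\rho=u/D.$$
At $z=0$ the replicas are independent, so Lemma 6.1 gives
$$|\Psi(0)-g|=\big|\langle\sigma/\pi,\bar B^{D-1}f\rangle-g\big|\le\sqrt\kappa\,(1-2^{-13})^{D-1}.$$

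Choose $m=\Theta(L)$ and a power of two $D=\Theta(L)$, with large enough constants. The hypothesis on $\lambda$ ensures $\lambda\le\rho/36$. By Lemma 6.3, the bias is at most $\epsilon g/4$ and $W_0\le W$.

Conditioned on the replicas, every step preserves $\pi$. Hence each position, proposal and probe node has law at most $\kappa\pi$. There are $O(Dt_0)=O(L/\gamma)$ touches, and $|Z|\le e^kW_0Y$, where $Y$ is the value of the unobstructed probe. Lemma 4.1 applies with $e^kW$ in place of $W$. ∎

### A.8 Proof of Lemma 6.5

**Routing all pairs.** For each pair of nodes choose a distribution on the simple paths joining them. Let $x_e$ be the probability that the path of a pair drawn from $\pi\otimes\pi$ uses $e$. Put $\Lambda=C_1\log n/\sqrt\gamma$ for a large constant $C_1$, and choose the distributions to minimize
$$\Phi=\sum_ex_e+\frac1\Lambda\sum_e\frac{x_e^2}w .$$

By first-order optimality, the paths used are shortest for the lengths $\omega_e=1+2x_e/(\Lambda w)$. Therefore
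$$\Phi\le\sum_ex_e\omega_e=\mathbb E_{v,v'\sim\pi}\operatorname{dist}_\omega(v,v').$$

Bourgain's theorem [5] embeds every $n$-point metric in Hilbert space with distortion $O(\log n)$. Applying (1) to each coordinate of such an embedding gives
$$\Phi\le\Lambda\Big(w\sum_e\omega_e^2\Big)^{1/2}\le\Lambda\sqrt{1+8\Phi/\Lambda}.$$
Hence $\Phi\le9\Lambda$. The mean number of edges of a path is thus at most $9\Lambda$, and $\sum_ex_e^2/w\le9\Lambda^2$.

**Neighboring walks.** Fix $R$, write $\mu_v^t=P_R^t(v,\cdot)$, and put $I_t=\sum_v\pi(v)\,\mathrm{KL}(\mu_v^t\,\|\,\pi)$. Then $0\le I_t\le\ln n$, and
$$I_t-I_{t+1}=\sum_{v,v'}\pi(v)P_R(v,v')\,\mathrm{KL}\big(\mu_{v'}^t\,\|\,\mu_v^{t+1}\big).$$
By data processing, the right side is nonincreasing in $t$. It is therefore at most $(\ln n)/t$.

Compare both $\mu_v^t$ and $\mu_{v'}^t$ with $\mu_v^{t+1}$. Pinsker's inequality and $P_R(v,v)\ge1/2$ give
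$$w\sum_{vv'\in E,\ v,v'\notin R}\|\mu_v^t-\mu_{v'}^t\|_{\rm TV}^2\le\frac{2\ln n}t .$$

Since $\pi=\sum_v\pi(v)\mu_v^t$, it suffices to bound the mean distance between the walks from two independent $\pi$-nodes. Use the triangle inequality along their path when it avoids $R$, and the bound $1$ otherwise. By Cauchy–Schwarz, the quantity in the lemma is at most
$$u(9\Lambda+1)+3\Lambda\sqrt{2\ln n/t_1}\le\frac1{100}. \qquad∎$$

### A.9 Proof of Theorem 6.6

**Parameters.** Take $u=\Theta(\sqrt\gamma/\log n)$ and $t_1=\Theta(\gamma^{-1}\log^3n)$ so that Lemmas 6.1 and 6.5 apply. Choose a power of two $D=\Theta(\log n)$ such that $D'=(D-2)/2$ satisfies
$$\bar B^{D'}(x,y)\in(1\pm n^{-2})\,\pi(y)\qquad\text{for all }x,y. \tag{8}$$
This is possible by Lemma 6.1, since $\min_v\pi(v)\ge n^{-2}$.

Let $m=\Theta(\log n)$ with a large constant. The hypothesis on $\lambda$ gives $\lambda\le\rho/36$ and $W_0=O(1)$. A trial has at most $t=O(\gamma^{-1}\log^3n)$ touches.

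Let $\delta$ be a small constant times $\epsilon/r$, and take $N=\lceil Ct/\delta^2\rceil$. The algorithm makes $O(Nt)$ queries, as claimed. The hypothesis on $\pi_{\max}$, together with $\pi_{\max}\ge1/n$, gives
$$t\,\pi(U)\le Nt^2\pi_{\max}\le\delta,\qquad n^{-2}\le\delta. \tag{9}$$

Let $\mathcal F$ record the seed and the pilot. Given $\mathcal F$, the set $R^*\setminus U$ is still a random subset of $V\setminus U$ of rate $\lambda$.

**Concentration.** Given $s$ and $R^*$, the trajectories are independent and identically distributed. Let $p_x$ be the probability that one touches $x$, so that $\sum_xp_x\le t$. Two trials after the pilot share a node outside $U$ with probability at most
$$\frac1N\sum_{i=0}^{N-1}\sum_x(1-p_x)^ip_x^2\le\frac tN .$$
With probability at least $0.99$, this probability conditioned on $\mathcal F$ is at most $100t/N$.

Apply (5) conditionally, on the ground set $V\setminus U$. The averages of $W_0\operatorname{sgn}(c_j)\chi Y'$ and $W_0\operatorname{sgn}(c_j)\chi$ then have conditional variance $O(t/N)$. With overall probability at least $0.9$, both are within $\delta$ of their conditional means.

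**Extrapolation.** Let $\Psi_Y(z)$ and $\Psi_1(z)$ be the means of $\chi Y'$ and $\chi$ given $\mathcal F$, at shared rate $z$. We express them in the form of Lemma 6.2, on the ground set $V\setminus U$.

- The conditional law of $R_1\cap U$ does not depend on $z$. Average the first block over that law to obtain a contraction depending on $R_1\setminus U$.
- Kill each later block when it touches $U$. The resulting matrix depends only on $R_i\setminus U$. It is a contraction, because it lies entrywise between $0$ and $B_{R_i}$.
- The killed probe gives a function bounded by $e^k$ that depends only on $R_D\setminus U$.

The starting density has norm $\pi(s)^{-1/2}\le n$. So both functions extend to entire functions bounded by $e^kn$ on $|z|\le\rho$. By Lemma 6.3, the two conditional means are within $n^{-2}$ of $\Psi_Y(0)$ and $\Psi_1(0)$.

**The values at zero.** At $z=0$ the replicas are independent outside $U$. Let $\mu$ be the conditional law of the position after the first block. Let $\nu$ be the subprobability law after the next $D'$ killed blocks, and let $a$ be its mass.

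Killing only removes mass, so (8) gives $\nu\le2\pi$. The rest of the trial therefore touches $U$ on a set of trajectories of mass at most $2t\pi(U)$. Without that killing, the remaining $D'$ blocks would carry $\nu$ to $(1\pm n^{-2})a\pi$. By (9),
$$\Psi_Y(0)=ag+O(\delta),\qquad\Psi_1(0)=a+O(\delta). \tag{10}$$

It remains to bound $a$. The measure $\min(\mu,\pi)$ loses at most $t\pi(U)$ to killing, so
$$a\ge1-\|\mu-\pi\|_{\rm TV}-\delta .$$
Now $\mu=\mathbb E[P_{R_1}^{t_1}(s,\cdot)\mid\mathcal F]$. Unconditionally, $R_1$ has rate $u$ and is independent of $s$. Convexity and Lemma 6.5 give $\mathbb E\|\mu-\pi\|_{\rm TV}\le1/100$. Hence $a\ge1/3$ with probability at least $0.98$.

With probability at least $0.88$, the output is therefore $(ag+O(\delta))/(a+O(\delta))$ with $a\ge1/3$. Since $1/r\le g\le1$, this lies in $(1\pm\epsilon)g$. ∎
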